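# Crossing the Score Singularity in Doubly Logarithmically Many Steps on Manifolds of Positive Reach

Claude

*Autonomous unpublished manuscript*

**Abstract**

For data on a manifold, the score of a diffusion model is a singular term, which points to the nearest point of the manifold, plus a remainder. For a closed manifold of positive reach with a Sobolev density, we bound the remainder in mean at every noise level. The bound does not involve the ambient dimension, and each of its terms is necessary. We then determine what the singularity costs a sampler. Suppose the $L^2$ score error at noise level $\sigma$ is at most $\eta\min\{1,\sigma^\beta\}/\sigma$, with $\beta>0$ and $\eta$ small. Fix a total variation tolerance and bounds on the geometry and the density. The worst-case number of score evaluations needed to sample the data at noise level $\delta$ is then
$$\frac{\log\log(1/\delta)}{\log(1+\min\{\beta,1\})}+O(1).$$
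DDPM with a doubly exponential schedule attains this number. If the error is as singular as the score ($\beta=0$), or if the reach bound is dropped, every sampler needs $\Omega(\log(1/\delta)/\log\log(1/\delta))$ evaluations in the worst case.

**Keywords:** diffusion model, score singularity, score decomposition, reach, query complexity

## 1 Introduction

Diffusion models (Ho et al. (2020); Song et al. (2021)) generate data by following the score of its Gaussian smoothings from large noise down to a small level $\delta$. Their running time is measured by the number of score evaluations.

When the data lie on a $d$-dimensional manifold in $\mathbb R^D$, the score diverges as the noise $\sigma$ tends to zero. Wang (2025) splits it into a singular projection term and a non-singular remainder, and trains one network for each. That work argues that the remainder is governed by intrinsic quantities, and gives experimental evidence that resolving the singularity improves the model.

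Two questions are left open. First, the theory there needs the noisy point to be close to the manifold compared with its radius of curvature. A typical noisy point is at distance about $\sigma\sqrt{D-d}$, so the admissible times vanish as $D$ grows. Does the decomposition survive beyond them? Second, how much can a sampler gain once the singularity is resolved?

**Main contributions.** We consider closed manifolds with reach at least $\tau$ and densities $\rho\in W^{1,1}$. Let $k$ be $d$ plus the logarithm of the covering number at scale $\tau/4$.

1. The remainder has mean norm at most $\int|\nabla\rho|+Ck/\tau$ at every time, with $C$ absolute (Theorem 3.1). At small times $k$ can be replaced by $d$. No lower bound on the density is needed, and no term can be improved in order (Proposition 5.1). A version holds for the nearest-neighbor and PCA projection onto an unknown manifold (Corollary 3.1).

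2. Suppose the score error is small and stays bounded as $\sigma\to0$. For a fixed tolerance and fixed problem parameters, DDPM then reaches noise level $\delta$ in $\log_2\log(1/\delta)+O(1)$ steps. If the error grows like $\sigma^{\beta-1}$ with $0<\beta<1$, the base 2 becomes $1+\beta$ (Theorem 4.1).

3. These counts are worst-case optimal among all adaptive samplers, up to an additive constant (Theorem 5.1). No better polynomial accuracy improves on base 2. An error of order $1/\sigma$ forces exponentially more steps.

Thus the step count improves with the order of the score error exactly until that error becomes non-singular.

**Related works.** Chen et al. (2023) decomposed the score for data on a subspace. Curved manifolds were treated by Lu et al. (2023), Liu et al. (2025), Zhang et al. (2026) and Bonis et al. (2026). The small-noise limit of the remainder, the density gradient plus half the mean curvature vector, appears in Li and Yao (2026) and Brosse and Dalalyan (2026). To our knowledge, the existing boundedness results are asymptotic or confined to a tube narrower than the reach. Azangulov et al. (2024) removed the ambient dimension by observing that the noise is nearly orthogonal to the manifold. Their bound on the score residual is of order $\sqrt d/\sigma$ up to logarithms, so it is still singular. We carry their observation to second order.

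Sampling guarantees that adapt to intrinsic dimension include Potaptchik et al. (2024), Huang et al. (2024) and Wainwright (2026). On manifolds, all guarantees of this type that we know use at least order $\log(1/\delta)$ steps. Our large-noise stage is a short version of these analyses and is not new.

Xun and Price (2026) proved query lower bounds in terms of dimension; see also arXiv:2612.27482 and arXiv:2612.31494. We use their idea that an $L^2$-accurate oracle can be uninformative at atypical points, but our bounds concern $\delta$ and already hold in the plane. The doubly logarithmic count has an analogue for Newton-type methods (Arjevani et al. (2019)).

**Outline.** Section 2 fixes the setting. Section 3 gives the decomposition, Section 4 the sampler, and Section 5 the lower bounds. Section 6 discusses limitations. The longer proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|W\|_q=(\mathbb E|W|^q)^{1/q}$. The vector $Z$ is standard Gaussian in $\mathbb R^D$. Total variation distance is TV. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

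## 2 Set-up and assumptions

### 2.1 Forward and backward processes

After a change of time, a drift-free forward process is $X_t=X_0+W_t$, where $W$ is a Brownian motion independent of $X_0$. We always write $t=\sigma^2$ and $X_t=X_0+\sigma Z$. Let $p_t$ be the density of $X_t$. Its score is
$$s_t(y)=\nabla\log p_t(y)=\frac{\mathbb E[X_0\mid X_t=y]-y}{t}.$$
The Ornstein–Uhlenbeck process reduces to this case by rescaling space and time.

Given an estimate $\hat s_t$, the DDPM step from time $t$ to $t'<t$ is
$$Y'=Y+(t-t')\,\hat s_t(Y)+\sqrt{t'(1-t'/t)}\;\xi,\qquad \xi\sim\mathcal N(0,I_D).\tag{2.1}$$

### 2.2 Data manifold and distribution

**Assumption 2.1.** *$\mathcal M\subset\mathbb R^D$ is a smooth compact submanifold without boundary, of dimension $d\ge1$ and reach at least $\tau$. That is, every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point on it.*

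The manifold need not be connected, and no bound on higher derivatives is used.

**Assumption 2.2.** *$X_0$ has a density $\rho\in W^{1,1}(\mathcal M)$ with respect to the volume measure.*

The density may vanish, and we set $\nabla\log\rho=0$ where it does. Let $N_{\mathcal M}$ be the least number of closed balls of radius $\tau/4$, centered on $\mathcal M$, that cover $\mathcal M$. Define
$$k=d+\log N_{\mathcal M},\qquad V=\int_{\mathcal M}|\nabla\rho|,\qquad \Lambda=V+\frac{d+\sqrt k}{\tau},$$
$$\kappa_t=\begin{cases}d,&\sigma\sqrt k\le\tau/200,\\ k,&\text{otherwise.}\end{cases}$$

Let $P_x$ and $Q_x=I-P_x$ be the tangent and normal projectors at $x\in\mathcal M$. Let $H$ be the trace of the second fundamental form $\mathrm{II}$. Let $\Pi:\mathbb R^D\to\mathcal M$ be any measurable choice of nearest point. The non-singular component of the score is
$$r_t(y)=s_t(y)-\frac{\Pi(y)-y}{t}.$$

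## 3 Score decomposition

**Theorem 3.1 (Score decomposition at all times).** *Under Assumptions 2.1 and 2.2, for every $t>0$ and $q\ge1$,*
$$\big\|\,r_t(X_t)-\mathbb E[\nabla\log\rho(X_0)\mid X_t]\,\big\|_q\le\frac{C(\kappa_t+q)}{\tau}.\tag{3.1}$$
*In particular, $\mathbb E|r_t(X_t)|\le V+C\kappa_t/\tau$.*

The point $X_t$ may lie arbitrarily far outside the reach. Some averaging over $X_t$ is unavoidable, because $s_t$ is continuous while $\Pi$ has jumps.

The theorem follows from two lemmas, proved in Appendix A.1. The first is an integration by parts on $\mathcal M$, a device also used by Bonis et al. (2026).

**Lemma 3.1.** *Under the same assumptions, for every measurable $T:\mathbb R^D\to\mathbb R^D$,*
$$s_t(X_t)-\frac{T(X_t)-X_t}{t}=\mathbb E\left[\nabla\log\rho(X_0)+H(X_0)+\frac{X_0+\sigma P_{X_0}Z-T(X_t)}{t}\;\middle|\;X_t\right].$$

The last numerator, for $T=\Pi$, is the error made by linearizing the projection. A worst-case Taylor bound would involve $|\sigma Z|^2\approx tD$. Gaussian noise does much better.

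**Lemma 3.2.** *Under Assumption 2.1, for every $x\in\mathcal M$, $t>0$ and $q\ge1$,*
$$\big\|\,|\Pi(x+\sigma Z)-x|^2\big\|_q+\tau\,\big\|\Pi(x+\sigma Z)-x-\sigma P_xZ\big\|_q\le Ct(\kappa_t+q).$$

Theorem 3.1 follows by taking $T=\Pi$, since $|H|\le d/\tau$ and conditional expectation contracts $L^q$.

Sampling also requires the matching decomposition of the noisy law. It is proved in Appendix A.2. Projections of noised measures are also studied by Chen and Slepčev (2026).

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, for every $t>0$,*
$$\mathrm{TV}\Big(\big(\Pi(X_t),\,X_t-\Pi(X_t)\big),\ \big(X_0,\,\sigma Q_{X_0}Z\big)\Big)\le C\sigma\Lambda .$$

So at times below $(\varepsilon/(C\Lambda))^2$, the singular component alone turns a noisy sample into a clean one, up to total variation $\varepsilon$.

When $\mathcal M$ is unknown, Wang (2025) estimates $\Pi$ by nearest neighbors and local PCA. The next result, proved in Appendix A.3, covers a version in which the tangent estimates are computed once.

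**Corollary 3.1 (Unknown manifold).** *Let Assumptions 2.1 and 2.2 hold. Let $x_1,\dots,x_n\in\mathcal M$ be such that every point of $\mathcal M$ is within $h$ of some $x_i$. Let $\hat P_i$ be orthogonal projectors of rank $d$ with $\|\hat P_i-P_{x_i}\|\le h/\tau$. Put $\hat\Pi(y)=x_i+\hat P_i(y-x_i)$, where $x_i$ is nearest to $y$. Then for all $t>0$ and $q\ge1$,*
$$\Big\|s_t(X_t)-\frac{\hat\Pi(X_t)-X_t}{t}\Big\|_q\le\|\nabla\log\rho(X_0)\|_q+\frac C\tau\Big(d+\log n+q+\frac{h^2}{t}\Big).$$

See Aamari and Levrard (2019) for tangent estimation from samples. The corollary bounds the mean size of the function learned by the second network uniformly over $t\ge h^2$. It places no upper limit on the truncation time.

## 4 Small-time refinement via a doubly exponential schedule

From now on we choose units so that $\tau=1$. A score oracle $\hat s$ is **$(\eta,\beta)$-accurate** if
$$\sigma\,\|\hat s_t(X_t)-s_t(X_t)\|_2\le\eta\min\{1,\sigma^\beta\}\qquad\text{for all }\sigma>0.\tag{4.1}$$
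The case $\beta=0$ is a uniform error in the predicted noise, so the score error is as singular as the score. The case $\beta=1$ is a bounded score error, as when the singular component is exact and only the remainder is learned.

The results of Section 3 allow very long steps.

**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold. Let $Y\sim p_t$, and obtain $Y'$ from (2.1) with $t'=\lambda^2t$ and $0<\lambda\le1/2$. Then, for an absolute constant $C_1\ge1$,*
$$\mathrm{TV}(Y',p_{t'})\le\frac{C_1\sigma\Lambda+\sigma\,\mathbb E|\hat s_t(Y)-s_t(Y)|}{\lambda}+\sqrt d\,\lambda^2 .$$

With a bounded score error, $\lambda$ can be almost as small as $\sigma$. Each step then nearly squares the noise level.

Suppose $\mathcal M$ lies in the ball of radius $B\ge1$ about the origin. Given $\varepsilon\in(0,1/2]$ and $\beta>0$, set $b=\min\{\beta,1\}$ and
$$\lambda_0=4^{-1/b}\sqrt{\frac{\varepsilon}{8d}},\qquad\sigma_0=\frac1\Lambda\Big(\frac{\varepsilon\lambda_0}{16C_1}\Big)^{1/b},\qquad\sigma_{\max}=\frac{2B}\varepsilon,\qquad L=2\log\frac{\sigma_{\max}}{\sigma_0}.$$
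Then $1\le L\le Cb^{-2}\log(B\Lambda/\varepsilon)$. None of these quantities depends on $\delta$ or $D$.

**Algorithm 1** Two-stage DDPM

*Input:* oracle $\hat s$, tolerance $\varepsilon$, final noise level $\delta$.

1. Draw $Y\sim\mathcal N(0,\sigma_{\max}^2I_D)$.
2. Apply (2.1) in $\lceil C_2kL^2/\varepsilon^2\rceil$ geometrically spaced steps from $\sigma_{\max}^2$ to $\sigma_0^2$, where $C_2$ is a large absolute constant.
3. For $j=0,1,\dots$, while $\sigma_j>\delta$: set $\sigma_{j+1}=\lambda_j\sigma_j$, apply (2.1) from $\sigma_j^2$ to $\sigma_{j+1}^2$, and set $\lambda_{j+1}=2\lambda_j^{1+b}$.

*Output:* $Y$ plus independent $\mathcal N(0,(\delta^2-\sigma_j^2)I_D)$ noise, where $\sigma_j\le\delta$ is the last level.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold with $\tau=1$, and let $\delta\le1/e$. Suppose the oracle is $(\eta,\beta)$-accurate with $\beta>0$ and $\eta\le\varepsilon/(2\sqrt L)$. Then the output of Algorithm 1 is within $\varepsilon$ of $p_{\delta^2}$ in total variation. The number of score evaluations is at most*
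$$\frac{CkL^2}{\varepsilon^2}+\frac{\log\log(1/\delta)}{\log(1+b)} .$$

The proofs are in Appendix B. They remain valid if the algorithm uses upper bounds for $d$, $k$ and $V$. The coefficient of $\log\log(1/\delta)$ depends on neither dimension, nor on $\varepsilon$.

## 5 Lower bounds

### 5.1 Toy models: spheres and circles

**Proposition 5.1.** *Take $\tau=1$.*

*(a) Under Assumptions 2.1 and 2.2, $\liminf_{t\to0}\mathbb E|r_t(X_t)|\ge V-Cd$.*

*(b) For the uniform law on the unit sphere $S^d$, $\liminf_{t\to0}\mathbb E|r_t(X_t)|\ge d/2$.*

*(c) Let $n\ge8$ and take the uniform law on $\{\sqrt2e_1,\dots,\sqrt2e_n\}\times S^1\subset\mathbb R^{n+2}$. This manifold has reach 1, $d=1$ and $k$ of order $\log n$. At $t=8/\log n$ we have $\mathbb E|r_t(X_t)|\ge(\log n)/12$.*

*Proof.* (a) By the Markov property and martingale convergence, the conditional expectation in (3.1) tends to $\nabla\log\rho(X_0)$ in $L^1$.

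(b) On the sphere, $\langle X_0-\Pi,\Pi\rangle=-|X_0-\Pi|^2/2$, where $\Pi=\Pi(X_t)$. Hence $\mathbb E|r_t(X_t)|\ge\mathbb E|X_0-\Pi|^2/(2t)$. For fixed $X_0$ and $Z$, the ratio $(\Pi-X_0)/\sigma$ tends to $P_{X_0}Z$. Apply Fatou's lemma.

(c) Distinct circles are at distance at least 2, so the reach is 1. The mutual information between $X_t$ and the index of the circle is at most $1/t=(\log n)/8$. By Fano's inequality, the circle $\hat\imath$ selected by $\Pi$ is wrong with probability at least $1/2$. Coordinate $\hat\imath$ of $t\,r_t(X_t)$ equals $-\sqrt2$ times the conditional probability of this error. ∎

Part (c) also shows that the switch from $d$ to $k$ in Theorem 3.1 occurs at the right order of time.

### 5.2 The number of score evaluations

An *$N$-query sampler* is any randomized algorithm that evaluates $\hat s_t(y)$ at no more than $N$ adaptively chosen pairs $(y,t)$ and then outputs a point. It has no other access to the data law.

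The hard instances are uniform (arclength) laws on smooth plane curves
$$\Gamma=\{R(\phi)(\cos\phi,\sin\phi):\phi\in[0,2\pi]\}.$$
Call $\Gamma$ a *$C^m$ near-circle* if $R-2$ and its first $m$ derivatives are bounded by $1/10$. Define
$$N_g(\delta)=\frac{\log\log(1/\delta)}{\log(1+g)}-K\quad(g>0),\qquad N_0(\delta)=\frac{\log(1/\delta)}{12\log\log(1/\delta)}.$$

**Theorem 5.1.** *Fix $\eta>0$, $\beta\ge0$ and an integer $m\ge1$. There is $K=K(\eta,\beta,m)$ such that the following holds for all small enough $\delta$. In each case below, for every $N$-query sampler there are a curve $\Gamma$ and an $(\eta,\beta)$-accurate oracle for its uniform law such that the output is at total variation distance at least $4/5$ from $p_{\delta^2}$.*

*(a) $N\le N_\beta(\delta)$, and $\Gamma$ is a round circle with radius in $[1.9,2.1]$.*

*(b) $N\le N_{m-1}(\delta)$, and $\Gamma$ is a $C^m$ near-circle.*

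The proof is in Appendix C. It shows that the output does not even land within $\delta$ of the curve, with probability at least $9/10$. The condition $\eta>0$ matters: an oracle that is exact everywhere reveals $\Pi(y)$ to any precision in one query.

A $C^2$ near-circle is convex with curvature at most 1, so it has reach at least 1 by Blaschke's rolling theorem. It has $k\le5$, $V=0$ and $B\le3$. Using (a) for $\beta\le1$ and (b) with $m=2$ for $\beta>1$ gives the exact count.

**Corollary 5.1.** *Fix $\varepsilon\in(0,1/2]$, $\beta>0$ and bounds $\bar k\ge5$, $\bar V\ge0$, $\bar B\ge3$. Let $\eta>0$ be small enough in terms of these. Consider all laws satisfying Assumptions 2.1 and 2.2 with $\tau=1$, $k\le\bar k$, $V\le\bar V$ and $B\le\bar B$. The least number of queries that guarantees total variation $\varepsilon$ from $p_{\delta^2}$, for all these laws and all $(\eta,\beta)$-accurate oracles, is*
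$$\frac{\log\log(1/\delta)}{\log(1+\min\{\beta,1\})}+O(1)\qquad(\delta\to0).$$

Both hypotheses behind this rate are needed. With $\beta=0$, part (a) forces more than $N_0(\delta)$ queries even for a circle. With $m=1$, part (b) forces the same number on curves without a reach bound, however large $\beta$ is. These curves have the covering numbers of a circle up to constants, so covering numbers alone cannot give the fast rate.

## 6 Discussion

On a closed manifold of positive reach, the non-singular component is controlled in mean at all times by the density, the reach, the dimension and one covering number. If the score error is also non-singular, each further evaluation doubles the number of digits to which the sample lies on the manifold. No sampler does better in the worst case.

Three limitations remain. First, the accuracy (4.1) is a hypothesis. Algorithm 1 uses it only at the levels it visits, but with finitely many training points it can be expected only down to a level set by the sample size. Second, optimality concerns $\delta$ at fixed $\varepsilon$, and we do not claim that the cost of the first stage is optimal. Third, for $C^m$ near-circles with $m>2$ and $\beta>1$, our bounds give the order $\log\log(1/\delta)$ but not its coefficient.

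## A Proofs in Section 3

By scaling we take $\tau=1$.

### A.1 Proofs of the two lemmas

*Proof of Lemma 3.1.* The Laplace–Beltrami operator maps the position vector to $H$. Hence $\int_{\mathcal M}(\nabla f+fH)=0$ for every $f\in W^{1,1}(\mathcal M)$. Apply this to $f(x)=\rho(x)e^{-|y-x|^2/2t}$. Since $\nabla\rho=0$ almost everywhere on $\{\rho=0\}$, we get
$$\mathbb E\big[\nabla\log\rho(X_0)+H(X_0)+P_{X_0}(X_t-X_0)/t\;\big|\;X_t\big]=0.$$
Add this to the identity $s_t(X_t)-(T(X_t)-X_t)/t=\mathbb E[X_0-T(X_t)\mid X_t]/t$. ∎

*Proof of Lemma 3.2.* For $z>0$ let $\mathcal M_z=\{v\in\mathcal M:|v-x|\le z\}$, and put
$$G_1(z)=\sup_{v\in\mathcal M_z}\langle Z,v-x\rangle,\qquad G_2(z)=\sup_{v\in\mathcal M_z}|P_xQ_vZ|.$$
Both are $z$-Lipschitz functions of $Z$, the second because $P_xQ_v=P_x(P_x-P_v)$. Width bounds of the kind we need for $G_1$ are standard (Eftekhari and Wakin (2015)).

**① Expectations.** Let $z\le1/4$. By Lemma D.1(c) and the Sudakov–Fernique inequality,
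$$\mathbb EG_1(z)\le2\,\mathbb E\sup_{v\in\mathcal M_z}\langle Z,P_x(v-x)\rangle\le2z\sqrt d.$$

Next, $G_2(z)$ is the supremum of $\langle Z,Q_ve\rangle$ over $v\in\mathcal M_z$ and unit vectors $e\in T_x\mathcal M$. The increments satisfy
$$|Q_ve-Q_{v'}e'|^2\le\big(|v-v'|+z|e-e'|\big)^2\le8|P_x(v-v')|^2+2z^2|e-e'|^2.$$
Compare with the process $\sqrt8\langle Z,P_x(v-x)\rangle+\sqrt2z\langle Z',e\rangle$, where $Z'$ is an independent copy of $Z$. This gives $\mathbb EG_2(z)\le5z\sqrt d$.

Now let $z>1/4$, and split $\mathcal M_z$ among the $N_{\mathcal M}$ covering balls. On each nonempty piece the supremum of $\langle Z,v-x\rangle$ is $z$-Lipschitz. Its mean is at most $\sqrt d/2$, by the first bound applied at the center of the ball. Therefore
$$\mathbb EG_1(z)\le\sqrt d/2+z\sqrt{2\log N_{\mathcal M}}\le3z\sqrt k.$$

**② Displacement.** Write $y=x+\sigma Z$, $v=\Pi(y)$ and $U=|v-x|$. Let $z\ge24\sigma\sqrt{\kappa_t}$. We claim that $\mathbb EG_1(2z)\le z^2/(4\sigma)$. For $z\le1/8$ this follows from the local bound. For $z>1/8$, the definition of $\kappa_t$ gives $z\ge24\sigma\sqrt k$, and the global bound applies.

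Since $|y-v|\le|y-x|$, we have $U^2\le2\sigma\langle Z,v-x\rangle$. So $z<U\le2z$ implies $G_1(2z)>z^2/(2\sigma)$. By concentration this has probability at most $e^{-z^2/128t}$. Summing over $z,2z,4z,\dots$ gives
$$\mathbb P(U>z)\le2e^{-z^2/128t}.$$

**③ Linearization error.** By ①, ② and concentration, with probability at least $1-4e^{-z^2/128t}$ we have
$$U\le z,\qquad G_2(\min\{z,1/4\})\le z^2/\sigma,\qquad|P_xZ|\le z/\sigma.$$
Work on this event and let $\Delta=x+\sigma P_xZ-v$.

If $U>1/4$, then $z>1/4$ and $|\Delta|\le2z\le8z^2$.

If $U\le1/4$, use that $y-v$ is normal to $\mathcal M$ at $v$. This gives
$$\Delta=Q_x(x-v)+P_x(y-v)=Q_x(x-v)+P_xQ_v(x-v)+\sigma P_xQ_vZ.$$
By Lemma D.1(a), $|\Delta|\le U^2+z^2\le2z^2$.

Thus $\mathbb P(U^2+|\Delta|>9z^2)\le4e^{-z^2/128t}$ for all $z^2\ge576\,t\kappa_t$. Integrating this tail proves the lemma. ∎

### A.2 Proof of Theorem 3.2

We may assume $\sigma(d+\sqrt k)\le1/200$, as the claim is otherwise trivial. Then $\kappa_t=d$ and $\sqrt\sigma\le1/4$. Let $\varphi_j$ denote the $\mathcal N(0,tI_j)$ density.

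**① The joint density.** On the normal bundle, the map $(u,\nu)\mapsto u+\nu$ has Jacobian $|\det(I-A_\nu)|$, where $A_\nu=\langle\mathrm{II}_u,\nu\rangle$. It maps $\Omega=\{(u,\nu):\Pi(u+\nu)=u\}$ bijectively onto $\mathbb R^D$. On $\Omega$ the second-order condition for a minimum gives $I-A_\nu\succeq0$. As in Heintze and Karcher (1978), it follows that $\det(I-A_\nu)\le e^{-\langle H(u),\nu\rangle}$.

For $x,u\in\mathcal M$ put
$$w=P_u(x-u),\qquad\zeta=Q_u(x-u)/t-H(u).$$
By the area formula, $(X_0,\Pi(X_t),X_t-\Pi(X_t))$ has density
$$f(x,u,\nu)=\rho(x)\varphi_D(u+\nu-x)\det(I-A_\nu)\mathbf 1_\Omega\le\rho(x)\varphi_d(w)\varphi_{D-d}(\nu)\,e^{\langle\zeta,\nu\rangle}.$$

**② A comparison density.** Let $\mathcal G=\{(x,u):|x-u|^2\le\sigma\}$. For fixed $u$, the map $x\mapsto w$ is injective on $\mathcal G$ by Lemma D.1(c). By Lemma D.1(b), its Jacobian satisfies $1-d|x-u|^2\le\mathcal J\le1$. Define
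$$f_0(x,u,\nu)=\rho(u)\varphi_d(w)\,\mathcal J\,\varphi_{D-d}(\nu)\mathbf 1_{\mathcal G}.$$
The integral of $f_0$ over $x$ is at most $\rho(u)\varphi_{D-d}(\nu)$, which is the density of $(X_0,\sigma Q_{X_0}Z)$. So the distance to be bounded is at most $\int(f-f_0)_+$.

The complement of $\mathcal G$ contributes at most $C\sigma d$, by Lemma 3.2 and Markov's inequality.

On $\mathcal G$ we have $\sigma|\zeta|\le|x-u|^2/(2\sigma)+\sigma d\le1$. Hence $\int|e^{\langle\zeta,\nu\rangle}-1|\varphi_{D-d}(\nu)\,d\nu\le C\sigma|\zeta|$. Using also $d\le1/\sigma$, the contribution of $\mathcal G$ is at most
$$C\iint_{\mathcal G}\varphi_d(w)\Big[\rho(x)\Big(\sigma d+\frac{|x-u|^2}\sigma\Big)+|\rho(x)-\rho(u)|\Big]\,du\,dx.\tag{A.1}$$

**③ Geodesic coordinates.** Write $u=\exp_x\xi$ along a minimizing geodesic. By Lemma D.1, on $\mathcal G$,
$$|x-u|^2\le|\xi|^2\le|w|^2+C|x-u|^4\le|w|^2+Ct.$$
So $\varphi_d(w)\le C\varphi_d(\xi)$ and $|\xi|^2\le C\sigma$. Sectional curvatures are at least $-2$, so Bishop's comparison theorem (Chavel (2006)) bounds the Jacobian of $\exp_x$ by $e^{Cd|\xi|^2}\le C$. Thus (A.1) is at most
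$$C\int_{\mathcal M}\int_{T_x\mathcal M}\varphi_d(\xi)\Big[\rho(x)\Big(\sigma d+\frac{|\xi|^2}\sigma\Big)+|\rho(\exp_x\xi)-\rho(x)|\Big]\,d\xi\,dx.$$

The first term integrates to $2\sigma d$. For the second, integrate $\nabla\rho$ along the geodesic. The geodesic flow preserves $\varphi_d(\xi)\,d\xi\,dx$ by Liouville's theorem, so this term is at most
$$\iint\varphi_d(\xi)\,|\langle\nabla\rho(x),\xi\rangle|\,d\xi\,dx\le\sigma V.$$
This holds for smooth $\rho$, and then for $\rho\in W^{1,1}$ by approximation. ∎

### A.3 Proof of Corollary 3.1

Fix $x\in\mathcal M$ and a sample point $x_*$ within $h$ of it. Let $S_j$ be the span of $T_x\mathcal M$, the range of $\hat P_j$, and $x_j-x_*$. Let $G$ be the largest norm of the projection of $Z$ onto one of the $S_j$. Since $\dim S_j\le2d+1$, concentration and a union bound give $\|G^2\|_q\le C(d+\log n+q)$.

Let $x_i$ be nearest to $x+\sigma Z$, and put $U=|x_i-x|$. Then
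$$U^2-|x_*-x|^2\le2\sigma\langle Z,x_i-x_*\rangle\le2\sigma G\,(U+|x_*-x|),$$
so $U\le h+2\sigma G$. Moreover,
$$x+\sigma P_xZ-\hat\Pi(x+\sigma Z)=(I-\hat P_i)(x-x_i)+\sigma(P_x-\hat P_i)Z.$$
By Lemma D.1 its norm is at most $U^2/2+hU+\sigma(U+h)G\le C(h^2+tG^2)$. Apply Lemma 3.1 with $T=\hat\Pi$. ∎

## B Proofs in Section 4

Write $\hat m=Y+t\hat s_t(Y)$ and $\lambda^2=t'/t$. The step (2.1) becomes
$$Y'=\hat m+\lambda^2(Y-\hat m)+\lambda\sigma\sqrt{1-\lambda^2}\;\xi.\tag{B.1}$$

*Proof of Lemma 4.1.* Taking $C_1\ge200$, we may assume $\kappa_t=d$. We make three replacements.

First, replace $\hat m$ by $\Pi(Y)$ in (B.1). Given $Y$, this shifts a Gaussian, so it costs at most $\mathbb E|\hat m-\Pi(Y)|/(\lambda\sigma)$ in total variation. Here $\hat m-\Pi(Y)=t(\hat s_t-s_t)(Y)+t\,r_t(Y)$, and $\mathbb E|r_t(Y)|\le C\Lambda$ by Theorem 3.1.

Second, replace $(\Pi(Y),Y-\Pi(Y))$ by $(X_0,\sigma Q_{X_0}Z)$. This costs $C\sigma\Lambda$ by Theorem 3.2. Given $X_0$, the result now has law $\mathcal N(X_0,t'(I-\lambda^2P_{X_0}))$.

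Third, replace this law by $\mathcal N(X_0,t'I)$. The relative entropy is $\frac d2(-\lambda^2-\log(1-\lambda^2))\le d\lambda^4/2$. By Pinsker's inequality the cost is at most $\sqrt d\lambda^2$. The resulting law is $p_{t'}$. ∎

*Proof of Theorem 4.1.*

**① Large times.** Let $M(t)=\mathbb E|X_0-\mathbb E[X_0\mid X_t]|^2$. Comparing with the estimator $\Pi(X_t)$, Lemma 3.2 gives $M(t)\le Ckt$. Let $n\ge L$ be the number of steps in the first stage. Each step has $1/t'=(1+\alpha)/t$, where $\alpha=e^{L/n}-1\le2L/n$.

Given $(X_0,X_t)$, the law of $X_{t'}$ is (B.1) with $X_0$ in place of $\hat m$. So the expected relative entropy of the true backward kernel with respect to the DDPM kernel equals
$$\frac{\alpha}{2t}\,\mathbb E|X_0-\hat m|^2-I(X_0;X_{t'}\mid X_t).$$
We have $\mathbb E|X_0-\hat m|^2\le M(t)+t\eta^2$. By Guo et al. (2005), the derivative of $I(X_0;X_t)$ with respect to $1/t$ is $M(t)/2$. As $M$ is nondecreasing, the conditional information is at least $\alpha M(t')/(2t)$. The relative entropy of one step is therefore at most
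$$\frac\alpha2\Big(\frac{M(t)}t-\frac{M(t')}{t'}\Big)+C\alpha^2k+\frac{\alpha\eta^2}2.$$

The first term telescopes. The initialization contributes at most $B^2/(2\sigma_{\max}^2)=\varepsilon^2/8$. By the chain rule the total is at most
$$\varepsilon^2/8+CkL^2/n+L\eta^2\le\varepsilon^2/2$$
for large $C_2$. By Pinsker's inequality, the first stage ends within $\varepsilon/2$ of $p_{\sigma_0^2}$.

**② Small times.** Since $\lambda_0^b\le1/4$, induction gives $\lambda_{j+1}\le\lambda_j/2$. Also $\sigma_j\le\Lambda\sigma_j\le1$ and $\eta\le1$. By Lemma 4.1, step $j$ started from its exact law has error at most $z_j+\sqrt d\lambda_j^2$, where
$$z_j=2C_1(\Lambda\sigma_j)^b/\lambda_j.$$
Our choices give $z_0=\varepsilon/8$ and $z_{j+1}=z_j\lambda_j^{1+b}/\lambda_{j+1}=z_j/2$. Markov kernels contract total variation, so the errors add. Their sum is at most $\varepsilon/4+\frac43\sqrt d\lambda_0^2\le\varepsilon/2$. The final addition of noise does not increase the distance.

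**③ Step count.** We have $2^{1/b}\lambda_{j+1}=(2^{1/b}\lambda_j)^{1+b}$ and $2^{1/b}\lambda_0\le1/e$. Hence $\sigma_{j+1}\le\lambda_j\le\exp(-(1+b)^j)$. The second stage therefore takes at most $2+\log\log(1/\delta)/\log(1+b)$ steps. ∎

## C Proof of Theorem 5.1

We build a random curve with $N+1$ layers of detail, arranged so that a sampler learns at most one layer per query.

### C.1 The curves

Let $g=\beta$ in case (a) and $g=m-1$ in case (b). In this appendix $C$ may depend on $g$. Take $u_1$ large in terms of $\eta,\beta,g$, and define
$$u_{j+1}=(1+g)u_j+(3g+11)\log u_j,\qquad\ell_j=e^{-u_j},\qquad a_j=\ell_j^{1+g}u_j^{-3g-5}.$$
Then $\ell_{j+1}=a_ju_j^{-6}$, $a_{j+1}\le a_j/2$ and $u_j+1\le u_{j+1}\le(2+g)u_j$.

If $g>0$, then $\log u_j=O(j)$, so the recursion shows that $u_j(1+g)^{-j}$ is bounded. If $g=0$, the increments are at most $11\log\log(1/\delta)$ while $u_j\le\log(1/\delta)$. In both cases, for suitable $K$ and small $\delta$,
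$$N\le N_g(\delta)\quad\Longrightarrow\quad\delta\le\ell_{N+2}.\tag{C.1}$$

Set $n_j=0$ in case (a) and $n_j=\lceil u_j^3/\ell_j\rceil$ in case (b). Let $\theta_1,\dots,\theta_{N+1}$ be independent uniform phases, and put
$$R_J(\phi)=2+\sum_{j\le J}a_j\cos(n_j\phi+\theta_j).$$
Let $\Gamma_J$ be the curve with radius function $R_J$. The data curve is $\Gamma=\Gamma_{N+1}$, with $R=R_{N+1}$. Since
$$\sum_ja_j(1+n_j)^{1+g}\le C\sum_ju_j^{-2}\le C/u_1,\tag{C.2}$$
the curve is of the required type for all phases. Its length is at most 14.

### C.2 The oracle

For a noise level $\sigma$, define
$$J=\#\{j\le N+1:\ell_j>\sigma\},\qquad A=\max\{u_1,\log(1/\sigma)\},$$
$$\mathcal T=\{y:\operatorname{dist}(y,\Gamma_J)\le A\sigma\}.$$
If $J\le N$, then $\ell_{J+1}\le\sigma$, $A\le u_{J+1}$ and $|R-R_J|\le2a_{J+1}\le\sigma$. If $J=N+1$, then $R=R_J$.

Let $F(y)=\int_\Gamma e^{-|y-x|^2/2t}\,dx$, integrated against arclength, so that $s_t=\nabla\log F$. For $y\in\mathcal T$, an arc of length $\min\{1,\sigma\}\ge e^{-A}$ lies within $(A+2)\sigma$ of $y$. Hence
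$$F\ge e^{-A-(A+2)^2/2}\ge14e^{-A^2}\quad\text{on }\mathcal T.\tag{C.3}$$

Put $F_j=\mathbb E[F\mid\theta_1,\dots,\theta_j]$. Off $\mathcal T$ the oracle answers $0$. On $\mathcal T$ it answers as follows:

- In case (a), it returns the time-$t$ score of the uniform law on $\Gamma_J$.
- In case (b), it returns $\nabla\log F_J$.

The answer depends only on $\theta_1,\dots,\theta_J$.

**Lemma C.1.** *For every choice of phases, this oracle is $(\eta,\beta)$-accurate.*

*Proof.* Since $e^{-\beta A}\le\min\{1,\sigma^\beta\}$, it suffices to bound the left side of (4.1) by $\eta e^{-\beta A}$.

We have $\sigma s_t(X_t)=-\mathbb E[Z\mid X_t]$, and $X_t\notin\mathcal T$ forces $|Z|>A-1$. So the complement of $\mathcal T$ contributes at most
$$\mathbb E\big[|Z|^2;\,|Z|>A-1\big]^{1/2}\le e^{-A^2/8}\le\tfrac\eta2e^{-\beta A}.$$
It remains to show that $\sigma|\hat s_t-s_t|\le\frac\eta2e^{-\beta A}$ on $\mathcal T$. We may assume $J\le N$, as the answer is otherwise exact.

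**Case (a).** Fix $y\in\mathcal T$. For a radius $\varrho$ between $R_J$ and $R$, let $X=\varrho\omega$ with $\omega$ uniform on the unit circle. Let $\mathbb E_\varrho$ be the posterior expectation given $X+\sigma Z=y$. The bound (C.3) holds for this circle too. Jensen's inequality, as in Jiang and Zhang (2009), gives
$$\mathbb E_\varrho\frac{|y-X|^2}{2t}\le\log\mathbb E_\varrho e^{|y-X|^2/2t}=-\log\mathbb Ee^{-|y-X|^2/2t}\le A^2.$$
Differentiating the posterior mean gives
$$\partial_\varrho\mathbb E_\varrho X=\mathbb E_\varrho\omega+t^{-1}\operatorname{Cov}_\varrho\big(X-y,\langle y-X,\omega\rangle\big),$$
which has norm at most $1+2A^2$. Therefore
$$\sigma|\hat s_t(y)-s_t(y)|\le(1+2A^2)\frac{2a_{J+1}}{\ell_{J+1}}\le6u_{J+1}^{-3}\ell_{J+1}^{\beta}\le6u_1^{-3}e^{-\beta A}.$$

**Case (b).** We claim that for every $j>J$ and every $y$,
$$|F_j-F_{j-1}|+\sigma|\nabla F_j-\nabla F_{j-1}|\le Ce^{-u_j^3}.\tag{C.4}$$

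For real $\alpha_j,\dots,\alpha_{N+1}$, put
$$\tilde R=R_{j-1}(\phi)+\sum_{i\ge j}a_i\cos\alpha_i,\qquad\tilde S=R_{j-1}'(\phi)-\sum_{i\ge j}a_in_i\sin\alpha_i,$$
and $z=y-\tilde R\,(\cos\phi,\sin\phi)$. Let $\Psi(\phi,\alpha_j)$ be the average of
$$e^{-(z_1^2+z_2^2)/2t}\sqrt{\tilde R^2+\tilde S^2}$$
over uniform $\alpha_{j+1},\dots,\alpha_{N+1}$. Then $F_j(y)=\int_0^{2\pi}\Psi(\phi,n_j\phi+\theta_j)\,d\phi$, and $F_{j-1}(y)$ is the average of this over $\theta_j$.

Extend $\phi$ to the strip $|\operatorname{Im}\phi|\le\ell_j$. For $i<j$ we have $n_i\ell_j\le1$. By (C.2), $|\tilde R-2|$ and $|\tilde S|$ stay below $1/10$ in the strip, so the square root is holomorphic and bounded. Also $|\partial_\phi z|\le C$ there, so $|\operatorname{Im}z|\le C\ell_j\le C\sigma$. The exponential has modulus $e^{(|\operatorname{Im}z|^2-|\operatorname{Re}z|^2)/2t}$. Hence $\Psi$ and $\sigma\nabla_y\Psi$ are holomorphic and bounded by $C$ in the strip.

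Shifting the contour in $\phi$ bounds the double Fourier coefficients: $|\hat\Psi(p,p')|\le Ce^{-|p|\ell_j}$. The Fourier series converges absolutely because $\Psi$ is smooth, and
$$F_j(y)-F_{j-1}(y)=2\pi\sum_{p'\ne0}\hat\Psi(-p'n_j,p')\,e^{\mathrm ip'\theta_j}.$$
The same holds for the gradient. Since $n_j\ell_j\ge u_j^3$, this proves (C.4).

The bound (C.3) holds for all values of the later phases, so it also holds for $F_J$. Moreover $\sigma|\nabla F|\le C$. Summing (C.4) over $j>J$ and using $u_{J+1}\ge A$, we get on $\mathcal T$
$$\sigma|\nabla\log F_J-\nabla\log F|\le Ce^{2A^2-A^3}.$$

In both cases the bound is at most $\frac\eta2e^{-\beta A}$ once $u_1$ is large. ∎

### C.3 One layer per query

We may assume the sampler makes exactly $N$ queries. Consider an ideal run with the same random seed. In it, query $i$ receives the oracle's answer if its noise level is at least $\ell_{i+1}$, and receives $0$ otherwise. The $i$-th answer then uses only $\theta_1,\dots,\theta_i$.

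Let $y_1,\dots,y_N$ be the query points of the ideal run and $y_{N+1}$ its output. Each $y_i$ is a function of the seed and $\theta_1,\dots,\theta_{i-1}$. Put
$$w_i=2\ell_{i+1}u_{i+1}\le Ca_iu_i^{-5},\qquad E_i=\{\operatorname{dist}(y_i,\Gamma)\le w_i\}.$$

Since $R$ is Lipschitz and close to 2, the event $E_i$ implies $\big||y_i|-R(\arg y_i)\big|\le Cw_i$. Given the seed and all phases except $\theta_i$, the number $R(\arg y_i)$ is a constant plus $a_i$ times the cosine of a uniform angle. Therefore
$$\mathbb P(E_i)\le C\sqrt{w_i/a_i}\le Cu_i^{-5/2}.$$
For large $u_1$, the union of $E_1,\dots,E_{N+1}$ has probability at most $1/10$. Fix phases for which this bound holds over the seed alone.

Suppose no $E_i$ occurs, and query $i$ has level $\sigma<\ell_{i+1}$. Every point of $\mathcal T$ is within $(A+1)\sigma\le w_i$ of $\Gamma$. So $y_i\notin\mathcal T$, and the true oracle also answers $0$. By induction, the real run coincides with the ideal run.

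Thus, with probability at least $9/10$, the real output is farther than $w_{N+1}$ from $\Gamma$. By (C.1), $w_{N+1}\ge2u_1\delta$. Under $p_{\delta^2}$ this event has probability at most $\mathbb P(|Z|>2u_1)\le1/10$. The total variation distance is therefore at least $4/5$. ∎

## D Useful lemmas

**Lemma D.1 (Geometry at reach one).** *Let Assumption 2.1 hold with $\tau=1$, and let $x,v,v'\in\mathcal M$.*

*(a) $|Q_x(v-x)|\le|v-x|^2/2$. For unit tangent vectors, $|\mathrm{II}(e,e')|\le1$. Hence $|H|\le d$, and sectional curvatures are at least $-2$.*

*(b) $\|P_x-P_v\|\le|x-v|$. If $|x-v|<2$, the geodesic distance from $x$ to $v$ is at most $2\arcsin(|x-v|/2)$.*

*(c) If $v$ and $v'$ are within $1/4$ of $x$, then $|v-v'|\le2|P_x(v-v')|$.*

*Proof.* The first inequality is Theorem 4.18 of Federer (1959). The rest of (a) follows by letting $v\to x$, polarizing, and using the Gauss equation. Boissonnat et al. (2019) prove the distance bound in (b). They also prove $\sin(\vartheta/2)\le|x-v|/2$ for the angle $\vartheta$ between the tangent spaces, and $\|P_x-P_v\|=\sin\vartheta$. For (c), parts (a) and (b) give
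$$|Q_x(v'-v)|\le|Q_v(v'-v)|+\tfrac14|v'-v|\le\tfrac12|v'-v|.\qquad∎$$

**Lemma D.2 (Gaussian inequalities; Boucheron et al. (2013)).**

*(a) If $f$ is $z$-Lipschitz, then $\mathbb P(f(Z)>\mathbb Ef(Z)+a)\le e^{-a^2/2z^2}$ for all $a>0$.*

*(b) If $f_1,\dots,f_n$ are $z$-Lipschitz, then $\mathbb E\max_if_i(Z)\le\max_i\mathbb Ef_i(Z)+z\sqrt{2\log n}$.*

*(c) (Sudakov–Fernique.) If two centered separable Gaussian processes satisfy $\mathbb E(G_a-G_{a'})^2\le\mathbb E(G'_a-G'_{a'})^2$ for all $a,a'$, then $\mathbb E\sup_aG_a\le\mathbb E\sup_aG'_a$.*
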